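# A convergence theorem for policy gradient operators and EM

Claude

*Autonomous unpublished manuscript*

## Abstract

Many policy optimization methods alternate an improvement operator $\mathcal I$ with a projection $\mathcal P$ onto the realizable policies. An increasing return does not imply that the iterates converge. The difficult case is also the typical one: the policy class is nonconvex and some probabilities tend to zero. We prove that Op-Reinforce, the operator version of Reinforce, converges for every policy class that can be written with arithmetic, comparisons, exponentials and logarithms. This includes log-linear policies and deep networks with unbounded weights. The iterates follow a path of finite length, and the return approaches its limit at rate $o(1/t)$. We prove the same for polynomial and exponential returns and for PPO with a KL penalty. We also show that shifted powers and exponentials are the only transformations of the return for which some projection preserves the best policy. Finally, our argument gives convergence of the EM algorithm in every such model with finitely many latent configurations and a bounded likelihood sequence.

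## 1 Introduction

Ghosh, Machado and Le Roux [2020] describe policy gradient methods as iterations $\pi_{t+1}=\mathcal P\mathcal I\pi_t$. The operator $\mathcal I$ reweights the current policy towards high returns, and $\mathcal P$ fits a realizable policy to the result. They ask which pairs of operators keep the best realizable policy fixed. They also argue that a pair which maximizes a lower bound on the return converges to a locally optimal policy.

A lower bound only shows that the *returns* converge. The policies may keep moving among solutions of nearly equal value. This gap is older than policy gradients. Op-Reinforce is an instance of expectation-maximization (EM), and the original proof that the iterates of EM converge [Dempster et al., 1977] was found to be incorrect [Boyles, 1983; Wu, 1983]. The repairs we know of assume a convex model, isolated stationary points, or regularity near the limit. Softmax policies can violate all three. Their class is nonconvex, they have continua of fixed points, and they approach the boundary of the simplex, where the KL divergence is singular.

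We show that none of these assumptions is needed. It suffices that the policy class be *tame*, a property of the formula that defines it, which standard architectures have. We assume nothing about approximation error, coverage or Fisher information, and the projection may be inexact.

The same argument yields convergence for other operators, for PPO with a KL penalty, and for EM, including Baum–Welch and Gaussian mixtures. We also answer the fixed-point question for all transformations of the return, and we show by example that the limit need not be locally optimal.

## 2 Background

We work with a finite MDP with transitions $p$, initial distribution $d_0$ and rewards $r\in[0,R_{\max}]$. The realizable policies form a set $\Pi$, and all expectations are exact. For nonnegative vectors $u,v$, let
$$K(u,v)=\sum_i k(u_i,v_i),\qquad k(u,v)=u\log\frac uv-u+v,\qquad H(u,v)=\|\sqrt u-\sqrt v\|_2,$$
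with $k(0,v)=v$, and $k(u,0)=\infty$ for $u>0$. On probability vectors, $K$ is the KL divergence. A sequence $(u_t)$ has **finite length** if $\sum_t\|u_{t+1}-u_t\|_1<\infty$. Such a sequence converges.

### 2.1 Trajectory Formulation

Here the horizon is finite, so there are finitely many trajectories $\tau$. We write $\pi(\tau)$ for the probability of $\tau$, $R(\tau)\ge0$ for its return, and $J(\pi)=\sum_\tau R(\tau)\pi(\tau)$. Op-Reinforce forms $\mathcal I\pi=R\pi/J(\pi)$ and projects it by minimizing $D(\mu,z)=KL(\mu\|z)$ over $z\in\Pi$, where $\mu=\mathcal I\pi$.

### 2.2 State-Action Formulation

Here the horizon is infinite, the discount is $\gamma<1$, and policies are stationary. Let $d^\pi(s)=\sum_h\gamma^h\Pr_\pi(s_h=s)$, and call $d^\pi(s)\pi(a|s)$ the *occupancy measure*. Op-Reinforce uses
$$\mathcal I\pi(s,a)\propto d^\pi(s)\pi(a|s)Q^\pi(s,a),\qquad D(\mu,z)=\sum_s\mu(s)\,KL\big(\mu(\cdot|s)\,\|\,z(\cdot|s)\big).$$

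In either formulation, fix $\rho\in(0,1]$. We call $\pi_{t+1}\in\Pi$ a **$\rho$-projection** of $\mathcal I\pi_t$ if it achieves a fraction $\rho$ of the best possible decrease:
$$D(\mathcal I\pi_t,\pi_t)-D(\mathcal I\pi_t,\pi_{t+1})\ \ge\ \rho\,\sup_{z\in\Pi}\big[D(\mathcal I\pi_t,\pi_t)-D(\mathcal I\pi_t,z)\big].$$
Exact projection is the case $\rho=1$. For $\rho<1$, a $\rho$-projection exists even when the supremum is not attained. Ties may be broken arbitrarily.

### 2.3 Tame policy classes

A set or function is **tame** if it is definable in the structure $\mathbb R_{\rm an,exp}$. This covers every finite formula built from real constants, arithmetic, $\exp$, $\log$, inequalities, Boolean connectives and quantifiers over the reals. Images, suprema and derivatives of tame objects are therefore tame.

We identify $\Pi$ with a set of probability tables. It is tame for state aggregation, for log-linear policies with arbitrary features, and for networks made of ReLU, sigmoid, attention, normalization and softmax layers.

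We use three published facts [van den Dries and Miller, 1994; van den Dries, 1998].

* **(T1)** A tame subset of $\mathbb R$ is a finite union of points and intervals. A tame function on $(0,\epsilon_0)$ is $C^1$ and monotone on some $(0,\epsilon_1)$, so it has a limit at $0$ in $[-\infty,\infty]$.
* **(T2)** Every tame family of nonempty sets $X_\epsilon$ has a tame selection $x(\epsilon)\in X_\epsilon$.
* **(T3)** Every tame function $y:(x_0,\infty)\to\mathbb R$ satisfies $y(x)\le\exp_m(x)$ for some $m$ and all large $x$, where $\exp_m$ is the $m$-fold iterate of $\exp$.

These facts also hold in the Pfaffian closure of $\mathbb R_{\rm an}$ [Lion et al., 2003], so GELU layers may be allowed as well.

## 3 Convergence of Op-Reinforce

In this section $\pi_0\in\Pi$ has $J(\pi_0)>0$, each $\pi_{t+1}$ is a $\rho$-projection of $\mathcal I\pi_t$, and $J_\infty=\lim_tJ(\pi_t)$. All proofs are in the Appendix.

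### 3.1 Trajectory Formulation

**Proposition 1.** *If $\Pi$ is tame, then $(\mathcal I\pi_t)$ has finite length and $J_\infty-J(\pi_t)=o(1/t)$. If all returns are positive, the trajectory distributions $(\pi_t)$ also have finite length.*

With binary returns, Op-Reinforce repeatedly fits a model to its own successful samples. Proposition 1 then says that the distribution of successful trajectories settles. The algorithm ignores how probability is divided among failures, which is why the second statement needs positive returns.

### 3.2 State-Action Formulation

**Proposition 2.** *If $\Pi$ is tame, then $(\mathcal I\pi_t)$ has finite length and $J_\infty-J(\pi_t)=o(1/t)$. If all rewards are positive, the occupancy measures also have finite length. In that case $\pi_t(\cdot|s)$ converges at every state for which $d^{\pi_t}(s)\not\to0$.*

In particular, with positive rewards and a fully supported $d_0$, the whole policy converges. Its parameters may still tend to infinity.

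### 3.3 The square roots of the improvements are summable

A step that improves the return by $\Delta_t$ moves $\mathcal I\pi_t$ by $O(\sqrt{\Delta_t})$. Monotonicity gives $\sum_t\Delta_t<\infty$, but we need $\sum_t\sqrt{\Delta_t}<\infty$. Our main technical result proves this for any method that keeps up with a KL-penalized step.

**Proposition 3.** *Let the set $X$ and the maps $F:X\to\mathbb R$ and $u:X\to[0,1]^n$ be tame. For a constant $C>0$, let*
$$G(x)=\sup\big\{F(z)-F(x)-C\,K(u(x),u(z))\ :\ z\in X,\ u(z)\le2u(x)\big\},$$
*where the inequality is coordinatewise. Let $(x_t)$ be a sequence in $X$ such that $F(x_t)$ is bounded above and*
$$\Delta_t:=F(x_{t+1})-F(x_t)\ \ge\ \rho\,G(x_t)\quad\text{for all }t.$$
*Then $\sum_t\sqrt{\Delta_t}<\infty$ and $\lim_jF(x_j)-F(x_t)=o(1/t)$.*

The set $X$ need not be closed or bounded, and $F$ and $u$ need not be continuous.

The proof picks, at each level of $F$, a point from which progress is nearly hardest. These points form a tame curve, and its image under $u$ has finite Hellinger length. Moving along the curve is one way to make progress, so even the worst points admit a substantial improvement.

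The difficulty is that KL can greatly exceed the squared Hellinger distance when a small probability collapses. We show that a collapse fast enough to matter would produce a tower of exponentials, which (T3) forbids.

### 3.4 What the limit is, and what it is not

**Proposition 4.** *Consider the state-action formulation with a tame $\Pi$.*

*(a) If policies with positive entries are dense in $\Pi$, every limit point $\pi_\infty$ is an exact projection of $\mathcal I\pi_\infty$ onto the closure of $\Pi$.*

*(b) Suppose that $\Pi$ is convex, the projections are exact, and $r$, $d_0$ and $\pi_0$ are positive. Then $\pi_t$ converges to a policy $\pi_\infty$ with $\langle\nabla J(\pi_\infty),z-\pi_\infty\rangle\le0$ for all $z\in\Pi$.*

Being a fixed point says little on the boundary, since every deterministic policy with positive return is one. Part (b) uses convergence of the whole sequence to rule out the fixed points that are not stationary. The following examples show the limits of what can be proved.

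**Proposition 5.** *Consider exact projections in a bandit.*

*(a) There is a compact class, which is not tame, on which every projection along the run is unique and $(\mathcal I\pi_t)$ does not converge.*

*(b) For every odd $m\ge3$, there are a tame class and an open set of initial policies for which $J_\infty-J(\pi_t)=\Theta(t^{-m/(m-2)})$ and the limit is not a local maximum.*

Thus tameness cannot simply be dropped, and the exponent in $o(1/t)$ cannot be improved.

## 4 Convergence of other methods

### 4.1 Transformed returns

In the trajectory formulation, let $\mathcal I_f\pi\propto f(R)\pi$. Here $f$ is positive, continuous and strictly increasing on an open interval $I$ of possible returns. With the KL projection, this is Op-Reinforce for the return $f(R)$. It converges by Proposition 1, but it optimizes $\mathbb E[f(R)]$ instead of $J$.

Ghosh et al. [2020] correct this bias for powers by changing the projection, and leave the exponential case open. We settle all cases.

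A *projection rule* is any map that selects an element of a finite class $\Pi$, given $\Pi$ and a target $\mu$. It need not minimize a divergence. It is *compatible* with $f$ if it selects $\pi^*$ from the target $\mathcal I_f\pi^*$ whenever the returns lie in $I$ and $\pi^*$ is the unique best policy in $\Pi$.

For $\alpha\in\mathbb R$, let $D_\alpha(\mu,z)=\sum_\tau k_\alpha(\mu(\tau),z(\tau))$, where
$$k_\alpha(u,v)=\frac{\alpha u+(1-\alpha)v-u^\alpha v^{1-\alpha}}{\alpha(1-\alpha)},\qquad k_1(u,v)=k(u,v),\qquad k_0(u,v)=k(v,u).$$
We set $k_\alpha(0,0)=0$ and take limits when one argument is zero. For $\alpha\in(0,1)$, $D_\alpha$ has the same minimizers as the Rényi divergence.

**Proposition 6.** *A projection rule compatible with $f$ exists if and only if, for some $\beta>0$ and some $b$,*
$$f(R)=(b+\alpha\beta R)^{1/\alpha}\quad(\alpha\ne0)\qquad\text{or}\qquad f(R)=b\,e^{\beta R}\quad(\alpha=0).\tag{1}$$
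*In that case, minimizing $D_\alpha$ is such a rule.*

Exponential returns thus pair with the reverse KL, which gives the familiar mirror descent step. Sigmoid weights, for example, have no compatible projection. The function in (1) is convex exactly when $\alpha\le1$, and all of these pairs converge.

**Proposition 7.** *Let $f$ be as in (1) with $\alpha\le1$, and let $\Pi$ be tame. If each $\pi_{t+1}$ is a $\rho$-projection of $\mathcal I_f\pi_t$ for $D_\alpha$, then the trajectory distributions have finite length and $J_\infty-J(\pi_t)=o(1/t)$.*

For a deep network, even a $\rho$-projection may be hard to compute. When $0<\alpha<1$, solving the projection locally is enough. Call $\theta$ *critical* for a function if it is a local minimizer, or an interior point at which the function is differentiable with zero gradient.

**Proposition 8.** *Let $f$ be as in (1) with $0<\alpha<1$, let $\theta\mapsto\pi_\theta$ be tame, and write $\pi_t=\pi_{\theta_t}$. Suppose each $\theta_{t+1}$ is critical for $\theta\mapsto D_\alpha(\mathcal I_f\pi_t,\pi_\theta)$ and has no larger value than $\theta_t$. Then the conclusions of Proposition 7 hold.*

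### 4.2 PPO and mirror descent

In the state-action formulation, consider the surrogate
$$S_\pi(z)=\sum_sd^\pi(s)\Big[\sum_a\big(z(a|s)-\pi(a|s)\big)Q^\pi(s,a)-\frac1\beta KL_s\Big].\tag{2}$$
With $KL_s=KL(\pi(\cdot|s)\|z(\cdot|s))$, this is the penalty form of PPO [Schulman et al., 2017]. With the arguments reversed, it is mirror descent policy optimization [Tomar et al., 2022]. The latter is the improvement operator of MPO [Abdolmaleki et al., 2018] followed by a reverse KL projection.

**Proposition 9.** *Let $\Pi$ be tame and $0<\beta<(1-\gamma)^3/(4R_{\max})$. For either direction of the KL, suppose that $S_{\pi_t}(\pi_{t+1})\ge\rho\sup_{z\in\Pi}S_{\pi_t}(z)$ for all $t$. Then the return is nondecreasing, the occupancy measures have finite length, and $J_\infty-J(\pi_t)=o(1/t)$.*

The condition on $\beta$ does not depend on the architecture or on $d_0$.

### 4.3 The EM algorithm

Fix a data set and a model with finitely many latent configurations $z$. Let $w_\theta(z)$ be the joint density of the data and $z$. Let $L(\theta)=\sum_zw_\theta(z)>0$ be the likelihood, and $u_\theta=w_\theta/L(\theta)$ the posterior. The M-step increases $\theta\mapsto\sum_zu_{\theta_t}(z)\log w_\theta(z)$.

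**Proposition 10.** *Suppose $\theta\mapsto w_\theta$ is tame and every M-step achieves at least a fraction $\rho$ of the best possible increase. Then either $L(\theta_t)\to\infty$, or the posteriors $u_{\theta_t}$ have finite length and the log-likelihood approaches its limit at rate $o(1/t)$.*

Standard M-steps set parameters to ratios of posterior expectations. Each such parameter therefore converges unless its denominator tends to zero.

For Baum–Welch with discrete emissions [Baum et al., 1970], the likelihood is at most one. Every transition or emission row whose expected count does not vanish thus converges. For a Gaussian mixture, any run with bounded likelihood has convergent weights, and each component of nonvanishing weight has a convergent mean and covariance.

## 5 Related Work

The link between reward weighting and EM goes back to Dayan and Hinton [1997], Toussaint and Storkey [2006], and Peters and Schaal [2007]. Štrupl et al. [2022] prove convergence to an optimal policy when there is no projection, and Brun and Sun [2026] obtain a corresponding result for success conditioning. With function approximation, analyses such as that of Agarwal et al. [2021] bound the return in terms of approximation error and coverage. Our results concern the iterates and need neither quantity.

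For EM, Wu [1983] proves that limit points are stationary under compactness and interiority, and obtains a single limit under further hypotheses. Csiszár and Tusnády [1984] treat convex families. Losert and Akin [1983] prove convergence, boundary included, for a quadratic objective on a simplex. Kunstner et al. [2021] give rates for a stationarity measure. The proximal form of EM that we use is due to Chrétien and Hero [2000], and $\alpha$-versions of EM appear in Matsuyama [2003].

The closest work uses the inequality of Kurdyka [1998] to prove that descent methods have finite length [Attouch et al., 2013; Bolte and Pauwels, 2016]. Noll [2025] applies this approach to EM with nonconvex parameter sets. These analyses use regularity or interiority conditions that can fail as probabilities vanish, and Chen et al. [2024] describe the resulting obstacles for mirror descent. Following a curve of worst points is Kurdyka's idea, and square-root coordinates on the simplex are classical [see, e.g., Amid and Warmuth, 2020]. What Proposition 3 adds is to apply the idea to the gain of a whole step instead of a gradient, and to control collapsing probabilities with (T3).

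## 6 Conclusion

Op-Reinforce converges on every tame policy class, including when the policy becomes deterministic or the parameters diverge. So do its polynomial and exponential variants, KL-penalized PPO, and EM with finitely many latent configurations. Among transformations of the return, only shifted powers and exponentials admit a compatible projection.

Our rates are asymptotic, and their constants are not explicit. We do not cover sampled updates, a single Euclidean gradient step per projection, continuous actions, or the concave weights $\alpha>1$.

## Broader Impact

These results concern idealized forms of existing algorithms. Convergence should not be read as a guarantee that the final policy is good.

## References

* A. Abdolmaleki et al. Maximum a posteriori policy optimisation. *ICLR*, 2018.
* A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods. *JMLR*, 2021.
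* E. Amid, M. Warmuth. Reparameterizing mirror descent as gradient descent. *NeurIPS*, 2020.
* H. Attouch, J. Bolte, B. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.*, 2013.
* L. Baum, T. Petrie, G. Soules, N. Weiss. A maximization technique occurring in the statistical analysis of probabilistic functions of Markov chains. *Ann. Math. Statist.*, 1970.
* H. Bauschke, D. Noll. On cluster points of alternating projections. *Serdica Math. J.*, 2013.
* J. Bolte, E. Pauwels. Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs. *Math. Oper. Res.*, 2016.
* R. Boyles. On the convergence of the EM algorithm. *JRSS B*, 1983.
* M. Brun, X. A. Sun. On the convergence of success conditioning for policy optimization. arXiv:2610.03642, 2026.
* H. Chen, J. Li, A. M.-C. So. Spurious stationarity and hardness results for mirror descent. Preprint, 2024.
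* S. Chrétien, A. Hero. Kullback proximal algorithms for maximum-likelihood estimation. *IEEE Trans. Inf. Theory*, 2000.
* I. Csiszár, G. Tusnády. Information geometry and alternating minimization procedures. *Statistics & Decisions*, 1984.
* P. Dayan, G. Hinton. Using expectation-maximization for reinforcement learning. *Neural Comput.*, 1997.
* A. Dempster, N. Laird, D. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *JRSS B*, 1977.
* L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge, 1998.
* L. van den Dries, C. Miller. On the real exponential field with restricted analytic functions. *Israel J. Math.*, 1994.
* D. Ghosh, M. C. Machado, N. Le Roux. An operator view of policy gradient methods. *NeurIPS*, 2020.
* G. Hardy, J. Littlewood, G. Pólya. *Inequalities*. Cambridge, 1934.
* S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
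* F. Kunstner, R. Kumar, M. Schmidt. Homeomorphic-invariance of EM. *AISTATS*, 2021.
* K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier*, 1998.
* J.-M. Lion, C. Miller, P. Speissegger. Differential equations over polynomially bounded o-minimal structures. *Proc. AMS*, 2003.
* V. Losert, E. Akin. Dynamics of games and genes: discrete versus continuous time. *J. Math. Biol.*, 1983.
* Y. Matsuyama. The α-EM algorithm. *IEEE Trans. Inf. Theory*, 2003.
* D. Noll. Alternating Bregman projections and convergence of the EM algorithm. Preprint, 2025.
* J. Peters, S. Schaal. Reinforcement learning by reward-weighted regression for operational space control. *ICML*, 2007.
* J. Schulman et al. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.
* M. Štrupl et al. Reward-weighted regression converges to a global optimum. *AAAI*, 2022.
* M. Tomar, L. Shani, Y. Efroni, M. Ghavamzadeh. Mirror descent policy optimization. *ICLR*, 2022.
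* M. Toussaint, A. Storkey. Probabilistic inference for solving discrete and continuous state Markov decision processes. *ICML*, 2006.
* C. F. J. Wu. On the convergence properties of the EM algorithm. *Ann. Statist.*, 1983.

# Appendix

Cauchy–Schwarz gives $\|u-v\|_1\le H(u,v)\,(\|\sqrt u\|_2+\|\sqrt v\|_2)$. A sequence of bounded mass therefore has finite length whenever $\sum_tH(u_t,u_{t+1})<\infty$. For policy sequences we write $\Delta_t=J(\pi_{t+1})-J(\pi_t)$.

## A Two lemmas

**Lemma 1.** *Let $u,v\ge0$.*

1. *$k(u,v)\ge(\sqrt u-\sqrt v)^2$.*
2. *For each $\ell>0$ there is $C_\ell$ such that $k(u,v)\le C_\ell(\sqrt u-\sqrt v)^2$ whenever $\ell u\le v\le2u$.*
3. *For each $\alpha\le1$ there are $c_\alpha,C_\alpha>0$ such that $k_\alpha(u,v)\ge c_\alpha(\sqrt u-\sqrt v)^2$ always, and $k_\alpha(u,v)\le C_\alpha k(u,v)$ whenever $v\le2u$.*

*Proof.* The case $u=0$ is immediate, so by homogeneity take $u=1$. Part 1 is $\log\sqrt v\le\sqrt v-1$.

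The ratio $k_\alpha(1,v)/(1-\sqrt v)^2$ is positive and continuous on $(0,\infty)$, with value $2$ at $v=1$. Its limits at $0$ and $\infty$ are positive or infinite. For $\alpha<1$, its limit at $0$ is $1/(1-\alpha)$. These facts and part 1 give parts 2 and 3. ∎

**Lemma 2.** *In the state-action formulation, let $g^\pi(s,a)=d^\pi(s)Q^\pi(s,a)$, $\Lambda=4R_{\max}/(1-\gamma)^3$, and $E^2=\sum_sd^\pi(s)H_s^2$ with $H_s=H(\pi(\cdot|s),z(\cdot|s))$. Then*
$$H(d^zz,d^\pi\pi)\le\frac{E}{1-\sqrt\gamma},\qquad\big|J(z)-J(\pi)-\langle g^\pi,z-\pi\rangle\big|\le\Lambda E^2\le\frac{\Lambda K(\pi,z)}{1-\gamma},$$
*where $K(\pi,z)$ sums over all entries of the policy tables.*

*Proof.* Let $e=\sqrt{d^z}-\sqrt{d^\pi}$. The triangle inequality through $d^\pi z$ gives $H(d^zz,d^\pi\pi)\le\|e\|_2+E$.

The function $(\sqrt u-\sqrt v)^2$ is convex and positively homogeneous, hence subadditive. Apply this to the flow equation
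$$d^z(s')=d_0(s')+\gamma\sum_{s,a}p(s'|s,a)\,d^z(s)z(a|s)$$
and its counterpart for $\pi$. We get $\|e\|_2\le\sqrt\gamma\,H(d^zz,d^\pi\pi)$. Hence $\|e\|_2+E\le E/(1-\sqrt\gamma)$, which proves the first claim.

Let $A(s)=\sum_a(z-\pi)(a|s)Q^\pi(s,a)$ and $M=R_{\max}/(1-\gamma)$. Then $|A(s)|\le M\min(1,H_s)$. The identity of Kakade and Langford [2002] reads $J(z)-J(\pi)=\sum_sd^z(s)A(s)$. Since $d^z-d^\pi=2\sqrt{d^\pi}\,e+e^2$, the error to be bounded is at most
$$M\big(2E\|e\|_2+\|e\|_2^2\big)\le\frac{ME^2}{(1-\sqrt\gamma)^2}\le\Lambda E^2.$$
The last inequality of the lemma follows from $d^\pi\le1/(1-\gamma)$ and Lemma 1. ∎

## B Summability of the square roots

*Proof of Proposition 3.* Taking $z=x$ shows that $G\ge0$. So $F(x_t)$ increases to a limit $F_\infty$. Let $\epsilon_t=F_\infty-F(x_t)$. If some $\epsilon_t$ is zero, there is nothing to prove. Assume they are all positive. Below, statements about $\epsilon$ hold for all sufficiently small $\epsilon>0$.

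**Step 1: a curve of worst points.** The set $X_\epsilon=\{x:F(x)=F_\infty-\epsilon\}$ is nonempty for every $\epsilon=\epsilon_t$. By (T1), it is nonempty for all small $\epsilon$. The function
$$\underline G(\epsilon)=\inf_{x\in X_\epsilon}\min(G(x),1)$$
is tame. By (T2), there is a tame curve $x(\epsilon)\in X_\epsilon$ with
$$\min\big(G(x(\epsilon)),1\big)\le\underline G(\epsilon)+\epsilon^2.\tag{3}$$
Write $u_i(\epsilon)=u_i(x(\epsilon))$ and define
$$\sigma(\epsilon)=\epsilon^{-1/2}+\sum_i\Big|\frac{d}{d\epsilon}\sqrt{u_i(\epsilon)}\Big|.\tag{4}$$
Each $\sqrt{u_i}$ is bounded, monotone and $C^1$ near $0$, so $\sigma$ is integrable there. Since $\sigma$ is tame and tends to $\infty$, it is nonincreasing near $0$. Hence
$$\epsilon\,\sigma(\epsilon)\le\int_0^\epsilon\sigma\longrightarrow0.\tag{5}$$

**Step 2: a move along the curve.** For a constant $\eta\in(0,1]$ chosen below, let
$$\delta=\frac{\eta}{\sigma(\epsilon/2)^2},\qquad\epsilon'=\epsilon-\delta.$$
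By (4), $\delta\le\epsilon/2$. By (5), $\delta/\epsilon^2\to\infty$. Moving from $x(\epsilon)$ to $x(\epsilon')$ increases $F$ by $\delta$.

Each $u_i$ either has a positive limit at $0$, or tends to $0$ and is then nondecreasing in $\epsilon$. In both cases $u_i(\epsilon')\le2u_i(\epsilon)$. The move is therefore allowed in the definition of $G$.

**Step 3: the cost of the move.** A coordinate that vanishes identically near $0$ costs nothing. Any other coordinate is positive near $0$, and the limit
$$\ell_i=\lim_{\epsilon\to0}\frac{u_i(\epsilon/2)}{u_i(\epsilon)}\in[0,1]$$
exists by (T1).

*Suppose $\ell_i>0$.* By monotonicity, $u_i(\epsilon')/u_i(\epsilon)\in[\ell_i/2,2]$. Also $|\sqrt{u_i(\epsilon)}-\sqrt{u_i(\epsilon')}|\le\delta\,\sigma(\epsilon/2)$. Lemma 1 gives
$$k\big(u_i(\epsilon),u_i(\epsilon')\big)\le C_{\ell_i/2}\,\delta^2\sigma(\epsilon/2)^2=C_{\ell_i/2}\,\eta\,\delta.$$

*Suppose $\ell_i=0$.* Then $u_i\to0$, and eventually $u_i(\epsilon/2)\le2^{-7}u_i(\epsilon)$. With monotonicity this gives $u_i(\epsilon)=O(\epsilon^7)$, so $u_i(\epsilon)\le\epsilon^6$. Let $y=\log(1/u_i)$, which tends to $\infty$. We claim that
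$$y(\epsilon/2)\le e^{y(\epsilon)/2}.\tag{6}$$

If not, (T1) shows that the reverse inequality holds on some interval $(0,\bar\epsilon]$. Shrink $\bar\epsilon$ so that $e^{y/4}\ge4$ on this interval, and let $y_j=y(2^{-j}\bar\epsilon)$. Then $y_{j+1}/4\ge e^{y_j/4}$ and $y_0/4\ge1$, so $y_j\ge\exp_j(1)$. But (T3), applied to $x\mapsto y(1/x)$, gives $y_j\le\exp_m(2^j/\bar\epsilon)$ for a fixed $m$ and all large $j$. Thus $\exp_{j-m}(1)\le2^j/\bar\epsilon$ for all large $j$, which is false. This proves (6).

Since $u_i(\epsilon/2)\le u_i(\epsilon')\le u_i(\epsilon)\le1$, we obtain
$$k\big(u_i(\epsilon),u_i(\epsilon')\big)\le u_i(\epsilon)\,y(\epsilon/2)\le\sqrt{u_i(\epsilon)}\le\epsilon^3=o(\delta).$$

Summing over coordinates gives $K(u(\epsilon),u(\epsilon'))\le C'\eta\delta+o(\delta)$, where $C'$ does not depend on $\eta$. Choose $\eta$ with $CC'\eta\le1/4$. Then $G(x(\epsilon))\ge\delta/2$, and (3) gives
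$$\underline G(\epsilon)\ge\delta/2-\epsilon^2\ge\delta/4.$$

**Step 4: summation.** With $c=\rho\eta/4$, for all large $t$ we have
$$\Delta_t\ge\rho\,\underline G(\epsilon_t)\ge\frac{c}{\sigma(\epsilon_t/2)^2}.$$
Since $\Delta_t=\epsilon_t-\epsilon_{t+1}$ and $\sigma$ is nonincreasing,
$$\sqrt{\Delta_t}\le c^{-1/2}\Delta_t\,\sigma(\epsilon_t/2)\le c^{-1/2}\int_{\epsilon_{t+1}}^{\epsilon_t}\sigma(\epsilon/2)\,d\epsilon.$$
The right side is summable. Finally, (5) gives $1/\epsilon_{t+1}-1/\epsilon_t\ge\Delta_t/\epsilon_t^2\to\infty$, so $t\epsilon_t\to0$. ∎

## C Convergence of Op-Reinforce

### C.1 Trajectory formulation

*Proof of Proposition 1.* Let $w_\pi=R\pi$. The decrease of the projection objective, multiplied by $J(\pi)$, is
$$S_\pi(z)=\sum_\tau w_\pi(\tau)\log\frac{z(\tau)}{\pi(\tau)}=J(z)-J(\pi)-K(w_\pi,w_z).\tag{7}$$
Moreover, $K(w_\pi,w_z)\le R_{\max}K(\pi,z)$.

In Proposition 3, take $X=\Pi$, $F=J$, $u(\pi)=(\pi(\tau))_\tau$ and $C=R_{\max}$. Then $\sup_zS_\pi(z)\ge G(\pi)$, so
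$$\Delta_t=S_{\pi_t}(\pi_{t+1})+K(w_{\pi_t},w_{\pi_{t+1}})\ge\rho\,G(\pi_t)+H(w_{\pi_t},w_{\pi_{t+1}})^2.\tag{8}$$
Proposition 3 gives the rate and $\sum_tH(w_{\pi_t},w_{\pi_{t+1}})<\infty$. Thus $(w_{\pi_t})$ has finite length. Its mass is at least $J(\pi_0)>0$, so its normalization $(\mathcal I\pi_t)$ has finite length too. If $R>0$, so does $\pi_t=w_{\pi_t}/R$. ∎

### C.2 State-action formulation

*Proof of Proposition 2.* Index the pairs $(s,a)$ by $i$, and let $q^\pi_i=g^\pi_i\pi_i$, so that $\mathcal I\pi\propto q^\pi$. Up to a positive factor, the decrease of the projection objective is
$$S_\pi(z)=\sum_iq_i^\pi\log\frac{z_i}{\pi_i}=\langle g^\pi,z-\pi\rangle-\sum_ig^\pi_i\,k(\pi_i,z_i).$$
The vector $g^\pi$ is uniformly bounded. Lemma 2 therefore gives $S_\pi(z)\ge J(z)-J(\pi)-C\,K(\pi,z)$ for a constant $C$. Take $X=\Pi$, $u(\pi)=\pi$ and $F=J$, which is rational in $\pi$ and hence tame. Then $\sup_zS_\pi(z)\ge G(\pi)$.

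Following Toussaint and Storkey [2006], give each finite prefix $\tau=(s_0,a_0,\dots,s_h,a_h)$ the weight
$$w_\pi(\tau)=\gamma^hr(s_h,a_h)\Pr\nolimits_\pi(\tau).$$
Let $n_i(\tau)$ count the occurrences of $i$ in $\tau$. Then
$$\sum_\tau w_\pi(\tau)=J(\pi),\qquad\sum_\tau n_i(\tau)w_\pi(\tau)=q_i^\pi,\qquad\frac{w_z(\tau)}{w_\pi(\tau)}=\prod_i\Big(\frac{z_i}{\pi_i}\Big)^{n_i(\tau)},$$
the last whenever $w_\pi(\tau)>0$. It follows that $S_\pi(z)=J(z)-J(\pi)-K(w_\pi,w_z)$. Hence (8) holds again, and Proposition 3 gives the rate and $\sum_tH(w_{\pi_t},w_{\pi_{t+1}})<\infty$.

Since $\sum_in_i(\tau)=h+1$, Cauchy–Schwarz gives
$$\|q^\pi-q^z\|_1\le2\Big(R_{\max}\sum_h(h+1)^2\gamma^h\Big)^{1/2}H(w_\pi,w_z).$$
So $(q^{\pi_t})$ has finite length. Its mass is at least $J(\pi_0)$, so $(\mathcal I\pi_t)$ has finite length.

If $r>0$, then $d^\pi(s)\pi(a|s)$ equals $1/r(s,a)$ times the total weight of the prefixes ending in $(s,a)$. The occupancy measures thus have finite length. Dividing by $d^{\pi_t}(s)$ gives the last claim. ∎

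## D Properties of the limit

*Proof of Proposition 4.* (a) Let $z\in\Pi$ have positive entries. Then $\rho S_{\pi_t}(z)\le\Delta_t\to0$. The map $\pi\mapsto S_\pi(z)$ is continuous because $x\log x$ is, so $S_{\pi_\infty}(z)\le0$. The map $z\mapsto S_{\pi_\infty}(z)$ is continuous into $[-\infty,\infty)$, so the inequality extends to the closure of $\Pi$.

(b) By Proposition 2, $\pi_t\to\pi_\infty$. By Lemma 2, $g_t:=g^{\pi_t}$ is the gradient of $J$ at $\pi_t$, and it converges to $g_\infty>0$. By induction every $\pi_t$ is positive, since otherwise $S_{\pi_{t-1}}(\pi_t)=-\infty$.

Fix $z\in\Pi$. The derivative of $S_{\pi_t}$ at its maximizer $\pi_{t+1}$ in the direction of $z$ is nonpositive. This gives
$$\sum_ig_{t,i}\,z_i\,\frac{\pi_{t,i}}{\pi_{t+1,i}}\le\langle g_t,\pi_t\rangle.$$
Given $\kappa\in(0,1)$, choose $T$ so that for $t\ge T$ we have $g_t\ge(1-\kappa)g_\infty$ and $\langle g_t,\pi_t\rangle\le\langle g_\infty,\pi_\infty\rangle+\kappa$.

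Average over $T\le t<T+N$. The arithmetic mean of the ratios $\pi_{t,i}/\pi_{t+1,i}$ is at least their geometric mean, which is at least $\pi_{T,i}^{1/N}$. Letting $N\to\infty$ gives
$$(1-\kappa)\langle g_\infty,z\rangle\le\langle g_\infty,\pi_\infty\rangle+\kappa.$$
Now let $\kappa\to0$. ∎

*Proof of Proposition 5.* Give one action reward $0$ and the others reward $1$. Write a policy as $(e^{-\ell}\mu,\,1-e^{-\ell})$, where $\mu$ is a distribution on the rewarded actions. Its return is $e^{-\ell}$, and the projection minimizes $\ell'+KL(\mu\|\mu')$ over the pairs $(\ell',\mu')$ in the class.

(a) We adapt the spiral of Bauschke and Noll [2013]. Take three rewarded actions and an orthonormal basis $e_1,e_2$ of the zero-sum vectors. For $t\ge3$, let
$$\mu_t=\tfrac13\mathbf 1+\tfrac1{10}\Big(1+\frac1{\log t}\Big)\big(\cos(\log t)\,e_1+\sin(\log t)\,e_2\big).$$
Let $\kappa_t=KL(\mu_t\|\mu_{t+1})=\Theta(t^{-2})$ and $\ell_t=2\sum_{j\ge t}\kappa_j=\Theta(1/t)$. The class is the closure of $\{(\ell_t,\mu_t)\}$.

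A projection from $(\ell_t,\mu_t)$ satisfies $KL(\mu_t\|\mu')\le\ell_t$, so it lies within $O(t^{-1/2})$ of $\mu_t$. The other turns of the spiral and its limit circle are at distance $\Omega(1/\log^2t)$. For large $t$, the projection is therefore a point of index $t+j$ with $|j|=O(\sqrt t)$.

As a function of $\log t$, the spiral has bounded derivatives and speed bounded away from zero. It also stays away from the boundary of the simplex. Taylor expansion thus gives, uniformly over these $j$,
$$KL(\mu_t\|\mu_{t+j})=(1+o(1))\,j^2\kappa_t,\qquad\ell_t-\ell_{t+j}=(1+o(1))\,2j\kappa_t.$$
For large $t$, the unique minimizer is $j=1$. A run started there follows the spiral forever.

(b) Take two rewarded actions, with $\mu=(\frac12+x,\frac12-x)$ and $\ell=1+x^m$ for $|x|\le\frac14$. The projection objective is strictly convex in $x'$. Indeed, the second derivative of the KL term is at least $16/9$, and that of $x'^m$ is at least $-3/2$.

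For $x_t>0$, the derivative of the objective is negative at $0$ and positive at $x_t$. Hence $0<x_{t+1}<x_t$ and
$$x_t=x_{t+1}+m\,x_{t+1}^{m-1}\big(\tfrac14-x_{t+1}^2\big).$$
It follows that $x_t\to0$ and $x_{t+1}^{2-m}-x_t^{2-m}\to m(m-2)/4$. Therefore $J_\infty-J(\pi_t)=\Theta(x_t^m)=\Theta(t^{-m/(m-2)})$. Every $x<0$ has a larger return than the limit $x=0$. ∎

## E Transformed returns

Let $f$ be as in (1). Set $Z=\sum_\tau f(R(\tau))\pi(\tau)$, $\mu=\mathcal I_f\pi$ and $c_\tau=f(R(\tau))^\alpha>0$. We use the identity
$$Z^\alpha\big[D_\alpha(\mu,\pi)-D_\alpha(\mu,z)\big]=\beta\big(J(z)-J(\pi)\big)-\sum_\tau c_\tau\,k_\alpha\big(\pi(\tau),z(\tau)\big).\tag{9}$$
For $\alpha\ne0$, substituting $\mu=f(R)\pi/Z$ gives, at each $\tau$,
$$Z^\alpha\big[k_\alpha(\mu,\pi)-k_\alpha(\mu,z)\big]=\frac{c_\tau-Z^\alpha}{\alpha}\,(z-\pi)-c_\tau k_\alpha(\pi,z).$$
Summing, with $c_\tau=b+\alpha\beta R(\tau)$ and $\sum_\tau(z-\pi)=0$, proves (9). For $\alpha=0$, it follows from $KL(z\|\mu)=KL(z\|\pi)-\beta J(z)+\log(Z/b)$.

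### E.1 Compatible projections

*Proof of Proposition 6.* By (9), $J(z)<J(\pi)$ implies $D_\alpha(\mu,z)>D_\alpha(\mu,\pi)$. So minimizing $D_\alpha$ is compatible.

Conversely, suppose a compatible rule exists. Let $\varphi=f^{-1}$, defined on the open interval $U=f(I)$, and consider a bandit with three actions. Take $x\in U^3$ and $c>0$ with $cx\in U^3$. We claim that $\mathbf 1$, $\varphi(x)$ and $\varphi(cx)$ are linearly dependent.

Otherwise there is $v\perp\mathbf 1$ with $\langle\varphi(x),v\rangle<0<\langle\varphi(cx),v\rangle$. Let $\pi$ be uniform, $\mu\propto x$, and $z=\pi+\epsilon v$ for a small $\epsilon>0$. Consider the class $\{\pi,z\}$ under two return vectors.

* Under $R=\varphi(x)$, the policy $\pi$ is strictly better and $\mathcal I_f\pi=\mu$.
* Under $R'=\varphi(cx\pi/z)$, which tends to $\varphi(cx)$ as $\epsilon\to0$, the policy $z$ is strictly better and $\mathcal I_fz=\mu$.

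The rule would have to select both policies from the same input. This proves the claim.

Thus any three points of the form $(\varphi(x),\varphi(cx))$ are collinear. Put $\psi(y)=\varphi(e^y)$. As $\psi$ is strictly increasing,
$$\psi(y+t)=A(t)\psi(y)+B(t),\qquad A(t)>0,$$
wherever both sides are defined. This is the functional equation of homogeneous means [Hardy et al., 1934], and we solve it for completeness.

A monotone function is differentiable somewhere. By the equation, $\psi$ is then differentiable everywhere, with $\psi'(y+t)=A(t)\psi'(y)$. In particular $\psi'>0$. Since $A(t)$ is a ratio of increments of $\psi$, it tends to $1$ as $t\to0$, so $\psi'$ is continuous.

The function $\log\psi'$ is therefore continuous, and its increments depend only on $t$. It is affine, so $\psi'(y)=e^{\alpha y}/\beta$ for some $\alpha$ and some $\beta>0$. Integrating and inverting gives (1). ∎

### E.2 Convergence

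*Proof of Proposition 7.* In Proposition 3, take $X=\Pi$, $F=J$, $u(\pi)=(\pi(\tau))_\tau$ and $C=C_\alpha\max_\tau c_\tau/\beta$. By Lemma 1, the supremum of (9) over $z\in\Pi$ is at least $\beta G(\pi)$. Evaluating (9) at $z=\pi_{t+1}$ gives
$$\beta\Delta_t\ge\rho\beta\,G(\pi_t)+c_\alpha\big(\min_\tau c_\tau\big)H(\pi_t,\pi_{t+1})^2.$$
Proposition 3 gives both conclusions. ∎

*Proof of Proposition 8.* Here $c$ and $C$ denote positive constants that may change from line to line. By (9) and Lemma 1,
$$\Delta_t\ge c\,H(\pi_t,\pi_{t+1})^2.\tag{10}$$
Also by (9), $\theta_{t+1}$ is critical for $\Phi_{\pi_t}$, where
$$\Phi_\nu(\theta)=\sum_\tau c_\tau k_\alpha\big(\nu_\tau,\pi_\theta(\tau)\big)-\beta J(\pi_\theta).$$
As before, we may assume that every $\epsilon_t=J_\infty-J(\pi_t)$ is positive.

Let $X_\epsilon$ be the set of pairs $(\nu,\theta)$ such that $\nu$ is a distribution, $\theta$ is critical for $\Phi_\nu$, and $J(\pi_\theta)=J_\infty-\epsilon$. This family is tame. It is nonempty for small $\epsilon$, because $(\pi_t,\theta_{t+1})\in X_{\epsilon_{t+1}}$.

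Let $\underline H(\epsilon)$ be the infimum of $H(\nu,\pi_\theta)$ over $X_\epsilon$. Choose a tame curve $(\nu(\epsilon),\theta(\epsilon))\in X_\epsilon$, and write $u=\pi_{\theta(\epsilon)}$, such that
$$h:=H(\nu,u)\le\underline H(\epsilon)+\epsilon.$$
Define $\sigma$ by (4). For small $\epsilon$ the curve is $C^1$, and each $u_\tau$ is positive or identically zero. By criticality, the derivative of $\epsilon'\mapsto\Phi_{\nu(\epsilon)}(\theta(\epsilon'))$ vanishes at $\epsilon'=\epsilon$. Hence
$$\beta\le\sum_{\tau:\,u_\tau>0}\frac{c_\tau}{\alpha}\,\Big|1-\Big(\frac{\nu_\tau}{u_\tau}\Big)^{\alpha}\Big|\,|u_\tau'|.$$

We bound each term, dropping the index $\tau$. The quantity $\epsilon|u'|/u$ has a limit by (T1).

* **The limit is infinite.** Since $u$ is bounded, $\epsilon u'/u\to+\infty$, so $u$ decays faster than every power of $\epsilon$. Then $u^{1-\alpha}=o(\epsilon)$, and its derivative, which has a limit, tends to $0$. The term is at most $Cu^{-\alpha}|u'|=o(1)$.
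* **The limit is finite and $\nu\le4u$.** Here $|1-(\nu/u)^\alpha|\le C|1-\sqrt{\nu/u}|$ and $|u'|\le2\sqrt u\,\sigma$. The term is at most $Ch\sigma$.
* **The limit is finite and $\nu>4u$.** Here $|1-(\nu/u)^\alpha|\le\nu/u$, $\nu\le4h^2$ and $|u'|\le Cu/\epsilon\le Cu\sigma^2$. The term is at most $Ch^2\sigma^2$.

Thus $\beta\le C(h\sigma+h^2\sigma^2)+o(1)$, which forces $h\ge c/\sigma$. By (5), $\underline H(\epsilon)\ge c/\sigma(\epsilon)$. With (10), this gives $\sqrt{\Delta_t}\ge c/\sigma(\epsilon_{t+1})$ for large $t$.

We sum as in Attouch et al. [2013]:
$$2\sqrt{\Delta_{t+1}}\le\sqrt{\Delta_t}+\frac{\Delta_{t+1}}{\sqrt{\Delta_t}}\le\sqrt{\Delta_t}+C\int_{\epsilon_{t+2}}^{\epsilon_{t+1}}\sigma.$$
Summing over $t$ gives $\sum_t\sqrt{\Delta_t}<\infty$, and (10) gives finite length. Finally, by (5),
$$\frac1{\epsilon_{t+1}}-\frac1{\epsilon_t}=\frac{\Delta_t}{\epsilon_{t+1}(\epsilon_{t+1}+\Delta_t)}\ge\frac12\min\Big(\frac{\Delta_t}{\epsilon_{t+1}^2},\ \frac1{\epsilon_{t+1}}\Big)\longrightarrow\infty,$$
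so $\epsilon_t=o(1/t)$. ∎

## F PPO and EM

*Proof of Proposition 9.* Let $S_\pi$ be the surrogate (2), and suppose $z\le2\pi$. By Lemma 1 with $\alpha\in\{0,1\}$, the penalty is at most a constant times $K(\pi,z)$. Lemma 2 then gives
$$S_\pi(z)\ge J(z)-J(\pi)-C\,K(\pi,z)$$
for a constant $C$. With $X=\Pi$, $F=J$ and $u(\pi)=\pi$, we get $\sup_zS_\pi(z)\ge G(\pi)$.

In either direction, $KL_s\ge H_s^2$. Let $E_t$ be the quantity $E$ of Lemma 2 for the pair $(\pi_t,\pi_{t+1})$. That lemma gives
$$\Delta_t\ge S_{\pi_t}(\pi_{t+1})+(1/\beta-\Lambda)E_t^2\ge\rho\,G(\pi_t)+(1/\beta-\Lambda)E_t^2.$$
Since $1/\beta>\Lambda$, the return is nondecreasing. Proposition 3 gives the rate and $\sum_tE_t<\infty$. The first claim of Lemma 2 then shows that the occupancy measures have finite length. ∎

*Proof of Proposition 10.* The increase of the M-step objective from $\theta_t$ to $\theta$ is
$$\log L(\theta)-\log L(\theta_t)-K(u_{\theta_t},u_\theta).$$
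In Proposition 3, let $X$ be the parameter set, $F=\log L$, $u(\theta)=u_\theta$ and $C=1$. Then
$$F(\theta_{t+1})-F(\theta_t)\ge\rho\,G(\theta_t)+H(u_{\theta_t},u_{\theta_{t+1}})^2.$$
So $F(\theta_t)$ is nondecreasing. If it does not tend to $\infty$, it is bounded, and Proposition 3 gives both conclusions. ∎
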